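# Rival Theories and the Limits of Empirical Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Sandroni constructed a test that accepts the truth and exposes a strategic expert under topologically most data generating processes. We ask whether such a process can be found among the theories that the expert himself might announce.

In general it cannot. For every Borel test that accepts the truth with probability one, there is a continuum of mutually singular theories that almost surely all pass, whichever of them generates the data. We also determine how far apart these theories can be. Their cumulative squared forecast difference over $n$ periods can be made to exceed a nondecreasing $g(n)$ for all large $n$, against every such test, if and only if $g(n)=o(n)$. For theories with independent outcomes the condition is $\sum g(n)^2/n^2<\infty$. Along subsequences the exact threshold for independent outcomes is $\frac14\sqrt{2n\log\log n}$, and it is attained by a test of the Brier score.

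If tests need not be Borel, the existence of a test under which, of any two mutually singular theories, one refutes the other is independent of the standard axioms of set theory.

## 1. Introduction

A forecaster who wants to be taken for an expert has reason to say the kind of things that experts say. Suppose that Nature selects the data generating process at random, according to a distribution $\zeta$. An informed expert learns the selected process and reports it. An uninformed expert, Bob, knows only $\zeta$. He can imitate the informed expert by reporting an independent draw from $\zeta$. The two reports have the same distribution, so the tester, Alice, must rely on the data to tell them apart.

Olszewski and Sandroni (2006), henceforth OS, give Alice a powerful instrument. Building on Dekel and Feinberg (2006), they construct the global category test, which accepts the true process with probability one (see also Olszewski and Sandroni (2009)). However Bob randomizes, he fails this test almost surely, unless the true process lies in a first category set. OS conclude that his dismissal is plausible as well as feasible.

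The exceptional set, however, depends on how Bob randomizes. An imitator is deterred only if he fails under processes that $\zeta$ may select. Alice cannot hope for this when all draws from $\zeta$ are alike, for then Bob is nearly informed. But suppose that any two distinct draws are mutually singular. Then the imitator almost surely assigns probability one to an event that will not occur. Can the global category test be improved so that every such imitator runs some risk?

We show that no Borel test achieves this. For every Borel test that accepts the truth with probability one, we construct a continuum of mutually singular theories to which the test is *blind*: whichever of them is true, almost surely all of them pass. If the test accepts the truth with probability $1-\varepsilon$, they can be made to pass together with probability arbitrarily close to $1-\varepsilon$.

We then find the exact extent of this blindness, for Borel tests that accept the truth with probability one. Let $D_n$ be the sum of the squared differences between two theories' forecasts over the first $n$ periods, and let $g$ be nondecreasing. The table shows what can be arranged, against every such test, for all pairs in a continuum to which the test is blind.

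| Theories | Disagreement | Can be arranged if and only if |
|---|---|---|
| arbitrary | $D_n\ge g(n)$ for all large $n$, almost surely | $g(n)/n\to0$ |
| independent outcomes | $D_n\ge g(n)$ for all large $n$ | $\sum_n g(n)^2/n^2<\infty$ |
| independent outcomes | $\limsup_n D_n/\sqrt{2n\log\log n}\ge c$ | $c\le 1/4$ |

In each row, the test that establishes necessity compares a theory's Brier (1950) score with what the theory itself predicts for that score. By these measures, nothing in the class of Borel tests improves on the Brier score. In the last row this is so even for the constant.

Finally, OS showed that the continuum hypothesis, which Dekel and Feinberg had used, is not needed for a nonmanipulable test. For our problem set theory does matter. Allow tests that are not Borel, and ask for one under which, of any two mutually singular theories, at least one almost surely fails when the other is true. The existence of such a test is undecidable in ZFC.

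Three lines of earlier work are close to ours. The first consists of the manipulation theorems of Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008). These restrict the information that the test uses, and they do not apply to the global category test. For unrestricted tests, OS show that rejection can be postponed for any given number of periods, and Olszewski and Sandroni (2009) note that Bob can protect himself against any finite list of processes. Our lower bounds hold for all Borel tests and at the infinite horizon. They concern theories that contradict one another, each of which may be the truth.

The second line lets Alice know the alternatives. Stewart (2011) and Pomatto (2021) construct likelihood tests from a given prior or a given class of processes. Our families are chosen after the test, and so they measure what she loses without this knowledge.

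The third line lets the test see two theories at once, as in Al-Najjar and Weinstein (2008), Feinberg and Stewart (2008) and Kavaler and Smorodinsky (2019). Mutually singular theories can then be told apart. This is related to Jeffreys's law, according to which successful forecasters must agree (Dawid (1985)). In Vovk's (2007) version, where the tester of each forecaster observes the other's forecasts, two successful forecasters have bounded $D_n$. Our results give the sharp form of this law when each theory is judged alone and must succeed on the other's data.

In section 2 we set out the model. Section 3 treats arbitrary theories, section 4 treats independent outcomes, and section 5 treats tests that need not be Borel. Section 6 concludes, and section 7 contains the proofs.

## 2. Tests and Rival Theories

Let $\Omega=\{0,1\}^{\mathbb N}$ be the set of paths $s=(s_1,s_2,\dots)$. A *theory* is a Borel probability measure on $\Omega$, and the set $\Delta(\Omega)$ of theories carries the weak* topology. The forecast $f^P_t(s)$ is the probability that $P$ assigns to outcome 1 in period $t$, given $s_1,\dots,s_{t-1}$. It is set to $1/2$ after histories of probability zero. Logarithms are natural.

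**Definition 1.** *A test is a map $T:\Omega\times\Delta(\Omega)\to\{0,1\}$ whose acceptance sets $A_P=\{s:T(s,P)=1\}$ are Borel. It is a Borel test if it is jointly Borel in $(s,P)$. It accepts the truth with probability $1-\varepsilon$ if $P(A_P)\ge1-\varepsilon$ for every $P$.*

The calibration test and the global category test are Borel. So is the test that requires a theory to pass each of countably many Borel tests.

**Definition 2.** *A rival family is a family of pairwise mutually singular theories $P_\theta$, $\theta\in\{0,1\}^{\mathbb N}$, that depend continuously on $\theta$. A test is blind to the family with probability $r$ if there is a Borel set*
$$E\subseteq\bigcap_{\theta}A_{P_\theta}$$
*such that $P_\theta(E)\ge r$ for every $\theta$.*

The symmetry in this definition is essential. It is easy to find a false theory that passes: the fair coin passes whenever the truth is a point mass on a path in its acceptance set. But a test that rejects this point mass on all other paths dismisses it when the fair coin is true. Blindness requires each theory to survive the data of each of its rivals.

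We measure the disagreement between two theories by
$$D_n(P,Q;s)=\sum_{t=1}^n\big(f_t^P(s)-f_t^Q(s)\big)^2 .$$
A *rate* is a nondecreasing function $g:\mathbb N\to[0,\infty)$.

**Definition 3.** *Theories $P$ and $Q$ disagree at rate $g$ if, almost surely under each of them, $D_n(P,Q;s)\ge g(n)$ for all sufficiently large $n$. A family disagrees at rate $g$ if every two distinct members do.*

### 2.1. Imitating an informed expert

Let $\zeta$ be a probability measure on $\Delta(\Omega)$, and let Nature and Bob draw from it independently. The probability that Bob passes a Borel test $T$ is
$$v(T,\zeta)=\iint P(A_Q)\,d\zeta(P)\,d\zeta(Q).$$
Given a rival family, let $\zeta$ select $P_\theta$ by tossing a fair coin for each digit of $\theta$. Bob's theory is then almost surely singular to the truth. If $T$ is blind to the family with probability $r$, then $v(T,\zeta)\ge r$.

## 3. Blindness of Borel Tests

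**Proposition 1.** *Fix $\varepsilon\in[0,1)$, $\delta>0$, and a rate $g$ with $g(n)/n\to0$. Let $T$ be a Borel test that accepts the truth with probability $1-\varepsilon$. There is a rival family that disagrees at rate $g$ and to which $T$ is blind with probability $1-\varepsilon-\delta$. If $\varepsilon=0$, the family can be chosen so that $T$ is blind to it with probability one.*

**Corollary 1.** *Let $T$ be a Borel test that accepts the truth with probability one. There is a $\zeta$ such that two independent draws from $\zeta$ are almost surely mutually singular, and yet $v(T,\zeta)=1$.*

Thus the first category exception in proposition 6 of OS can contain every process that Bob considers possible, even though his announcement is almost surely wrong. This remains so for every harder Borel test that accepts the truth with probability one.

The data are not at fault. It is known that a family of pairwise singular measures need not admit a measurable rule that identifies the true member (see Mauldin, Preiss and von Weizsäcker (1983)). The families built for proposition 1 do admit such a rule. If Alice knew the family, she could almost surely read $\theta$ from the path. Her difficulty is that she chooses the test first.

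The condition on $g$ cannot be weakened.

**Proposition 2.** *Let $g$ be a rate with $\limsup_n g(n)/n>0$. There is a Borel test that accepts the truth with probability one and such that, whenever $P$ and $Q$ disagree at rate $g$, either $P(A_Q)<1$ or $Q(A_P)<1$.*

### 3.1. Intuition of Propositions 1 and 2

Draw two theories $P$ and $Q$ at random, from a symmetric joint distribution. When Alice examines $P$ she does not see $Q$. So, if $Q$ generates the data, the path she observes has the average distribution $\mathbb E[Q\mid P]$. This average can be very close to $P$ although each realization of $Q$ is far from $P$. No Borel test can then reject $P$ much more often than it rejects the truth.

The difficulty is to make this work in both directions when the disagreement is large. A theory survives its rival's data if it looks like a less informed version of the rival, and two theories cannot each be less informed than the other. We therefore use a long ladder of levels of information. In each block of periods, the first few outcomes put the true theory on some rung and its rivals on the next, less informed, rung. Except at the ends of the ladder, a theory's rung says almost nothing about whether it is true. The overlapping information sets are like those in Rubinstein's (1989) electronic mail game. A ladder with $L$ rungs produces disagreement in one period out of $L$. We let $L$ grow, as slowly in calendar time as we wish.

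Linear disagreement would require steps of a fixed size. The average Brier score lies between 0 and 1, so each theory has a worst score that it regards as possible. Alice rejects a theory that does worse than this. Of two theories that disagree linearly, the one with the better worst score sometimes exceeds it on the other's data.

## 4. Independent Outcomes

The theories of proposition 1 are intricate. OS suggest rejecting some theories out of hand, in particular those whose forecasts are often near $1/2$. We now show that blindness persists among simple theories with bold forecasts.

A theory is *independent* if it is a product measure. We identify it with its sequence of probabilities of outcome 1, and use this sequence as its forecasts after every history. For two such theories $D_n$ does not depend on the path. For $p\in(0,1/2)$, let $\Lambda_p$ be the set of independent theories whose forecasts all equal $p$ or $1-p$.

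**Proposition 3.** *Let $g$ be a rate.*

*(a) Suppose that $\sum_n g(n)^2/n^2<\infty$. Fix $p\in(0,1/2)$, $\varepsilon\in[0,1)$ and $\delta>0$. Let $T$ be a Borel test with $P(A_P)\ge1-\varepsilon$ for all $P\in\Lambda_p$. There is a rival family in $\Lambda_p$ that disagrees at rate $g$ and to which $T$ is blind with probability $1-\varepsilon-\delta$, and with probability one if $\varepsilon=0$.*

*(b) Suppose that $\sum_n g(n)^2/n^2=\infty$. There is a Borel test that accepts the truth with probability one and such that, whenever independent theories $P$ and $Q$ disagree at rate $g$, either $P(A_Q)=0$ or $Q(A_P)=0$.*

For example, take $p=0.01$. In part (a), any two members of the family can be made to predict opposite outcomes, each with 99 percent confidence, in at least $\sqrt n/\log n$ of the first $n$ periods for all large $n$. By part (b), this cannot be raised to $\sqrt{n/\log n}$. Part (a) applies even if Alice rejects out of hand every theory outside $\Lambda_p$.

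Greater disagreement is possible if it need only occur from time to time. Let $\varphi(n)=\sqrt{2n\log\log n}$ for $n\ge 3$, and let
$$\sigma_t^P(s)=(s_t-f_t^P)^2-f_t^P(1-f_t^P)=(1-2f_t^P)(s_t-f_t^P)$$
be the excess of the realized Brier loss over the loss that $P$ expected. The *Brier test* accepts $P$ on $s$ if and only if
$$\limsup_{n\to\infty}\frac1{\varphi(n)}\sum_{t=1}^n\sigma^P_t(s)\le\frac14 .$$

**Proposition 4.** *(a) Fix $\varepsilon\in[0,1)$ and $\delta>0$. Let $T$ be a Borel test that accepts the truth with probability $1-\varepsilon$. There is a rival family of independent theories, every two distinct members of which satisfy*
$$\limsup_{n\to\infty} D_n/\varphi(n)\ge1/4,$$
*to which $T$ is blind with probability $1-\varepsilon-\delta$, and with probability one if $\varepsilon=0$.*

*(b) The Brier test is Borel and accepts the truth with probability one. If $P$ and $Q$ are independent theories with $\limsup_n D_n/\varphi(n)>1/4$, then under this test either $P(A_Q)=0$ or $Q(A_P)=0$.*

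The Brier test uses only the forecasts made along the realized path. Proposition 4 shows that access to the whole theory, which is what makes the global category test nonmanipulable, does not lower the constant $1/4$.

The two propositions also describe an abrupt change in the imitator's prospects. Below the thresholds he can pass almost surely. Now suppose that two independent draws from $\zeta$ almost surely satisfy the hypothesis of part (b) of either proposition. Then $P(A_Q)+Q(A_P)\le1$ almost surely under the corresponding test, and so $v(T,\zeta)\le1/2$.

### 4.1. Intuition of Propositions 3 and 4

Let $P$ be a random member of $\Lambda_p$, and let $Q$ reverse each of its forecasts with a small probability $a$. Over $n$ periods the two theories conflict about $an$ times. Alice does not know where the conflicts lie. She sees only that $P$ is surprised an extra number of times of order $an$, and this is lost in the noise when $an$ is small relative to $\sqrt n$. The integral condition says that the evidence from all time scales together is finite.

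To reach the iterated logarithm, we hide the conflicts in one of $K$ time scales, chosen at random. Alice must inspect all of them, so she can notice only a deviation of about $\sqrt{2\log K}$ standard errors. Up to period $n$ there are of the order of $\log n$ scales. The best hiding place has $p(1-p)=1/8$, which is also where the variance of the Brier loss is largest. This is why the constants match.

## 5. Tests That Need Not Be Borel

**Definition 4.** *A test arbitrates if it accepts the truth with probability one and, for all mutually singular $P$ and $Q$, either $P(A_Q)=0$ or $Q(A_P)=0$.*

By proposition 1, no Borel test arbitrates. Let $\mathrm{non}(\mathcal N)$ be the least cardinality of a set of paths that is not null for the fair coin. Let $\mathrm{cov}(\mathcal N)$ be the least number of null sets that cover $\Omega$.

**Proposition 5.** *If the continuum hypothesis holds, some test arbitrates. If $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$, no test arbitrates.*

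Each hypothesis is consistent with ZFC, provided that ZFC is consistent. The second holds in the random real model (see Bartoszyński and Judah (1995)). So the existence of a test that arbitrates is undecidable. The first statement also shows that ZFC cannot prove proposition 1 with the word "Borel" deleted. The proof is short, and adapts the symmetry argument of Freiling (1986), which goes back to Sierpiński.

## 6. Conclusion

A nonmanipulable test ensures that some process would expose a false expert. No Borel test that accepts the truth almost surely can ensure that this process is one he considers possible, even when his possible announcements contradict one another. The disagreement that can escape every such test is any sublinear rate in general, and is roughly $\sqrt n$ when outcomes are independent. Tests based on the Brier score attain these limits.

The results are asymptotic. The members of our families agree over an initial stretch of time whose length depends on the test. We have not determined the corresponding limits for a given finite data set.

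## 7. Proofs

For probability measures $\mu,\nu$, write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and let $\rho(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ be the Hellinger affinity. The affinity is multiplicative over products, and
$$1-\rho(\mu,\nu)\le\|\mu-\nu\|\le\sqrt{1-\rho(\mu,\nu)^2}.\tag{7.1}$$

**Theorem (Kakutani (1948)).** *If $\alpha_k$ and $\beta_k$ are equivalent probability measures for each $k$, and $\prod_k\rho(\alpha_k,\beta_k)>0$, then $\bigotimes_k\alpha_k$ and $\bigotimes_k\beta_k$ are equivalent.*

All three lower bounds use the following structure. A *design* consists of a partition of $\mathbb N$ into consecutive finite blocks $I_1,I_2,\dots$ and, for each $k$, a random tuple $(X_k^0,\dots,X_k^k)$ of probability distributions with full support on $\{0,1\}^{I_k}$. Each tuple is exchangeable and takes finitely many values. Different tuples are independent.

Let $V_k$ be the set of values that $X^0_k$ takes with positive probability. Define two distributions on $Z_k=V_k\times\{0,1\}^{I_k}$ by
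$$\alpha_k(x,w)=\mathbb E\big[1_{\{X_k^0=x\}}X_k^0(w)\big],\qquad \beta_k(x,w)=\mathbb E\big[1_{\{X_k^0=x\}}X_k^1(w)\big].$$
The first describes an announcement together with its own data. The second describes an announcement together with a rival's data. Both are strictly positive. The design is *concealed* if
$$\sum_k\big(1-\rho(\alpha_k,\beta_k)\big)<\infty.$$

The next lemma passes from random pairs to a whole continuum. It uses sparse branching, in the manner of Mycielski (1967).

**Lemma 1.** *Fix a concealed design, an event $G$ of probability one concerning its tuples, and $\delta>0$. Let $T$ be a Borel test with $P(A_P)\ge1-\varepsilon$ for every $P=\bigotimes_k x_k$ with $x_k\in V_k$. Then there are a realization of the tuples in $G$ and labels $i_k(\theta)\in\{0,\dots,k\}$ such that:*

*(i) each $i_k$ depends on finitely many digits of $\theta\in\{0,1\}^{\mathbb N}$, and if $\theta\ne\theta'$ then $i_k(\theta)\neq i_k(\theta')$ for all large $k$;*

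*(ii) the theories $P_\theta=\bigotimes_k X_k^{i_k(\theta)}$ all pass on a Borel set $E$ with $P_\theta(E)\ge1-\varepsilon-\delta$ for every $\theta$, and with $P_\theta(E)=1$ for every $\theta$ if $\varepsilon=0$.*

**Proof.** *Step 1: the distributions that Alice may face.* On $Z=\prod_kZ_k$ let
$$\alpha=\gamma_\infty=\bigotimes_k\alpha_k,\qquad \gamma_m=\bigotimes_{k<m}\alpha_k\otimes\bigotimes_{k\ge m}\beta_k .$$
By Kakutani's theorem, $\gamma_m\ll\alpha$ for every $m$. Since $\prod_{k\ge m}\rho(\alpha_k,\beta_k)\to1$, (7.1) gives $\|\gamma_m-\alpha\|\to0$. Hence the absolute continuity is uniform in $m$. In particular, there are $\eta_j>0$, $j\ge1$, such that
$$\alpha(U)\le\eta_j\quad\Longrightarrow\quad\gamma_m(U)\le\tfrac{\delta}{2}\,8^{-j}\ \text{ for all } m\le\infty.\tag{7.2}$$

*Step 2: covering the rejections.* A point of $Z$ is a sequence $(x_k)$ together with a path $s$. Let $R\subseteq Z$ be the set where $T(s,\bigotimes_kx_k)=0$. It is Borel, and $\alpha(R)\le\varepsilon$ by Fubini's theorem.

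Take an open set $O\supseteq R$ with $\alpha(O)\le\varepsilon+\delta/2$. It is a countable disjoint union of clopen sets. Grouping these into sufficiently long consecutive finite batches, we cover $R$ by clopen sets $U_0,U_1,\dots$ with
$$\alpha(U_0)\le\varepsilon+\delta/2,\qquad\alpha(U_j)\le\eta_j\quad(j\ge1).\tag{7.3}$$

If $\varepsilon=0$, we choose the cover so that, in addition, each point of $R$ lies in infinitely many $U_j$. For each $r\ge1$, take an open $O_r\supseteq R$ with $\alpha(O_r)\le2^{-r}\eta_r$. Split it as above into clopen sets $U_{r,j}$, $j\ge r$, with $\alpha(U_{r,j})\le2^{-r}\eta_j$. Then $U_0=\varnothing$ and $U_j=\bigcup_{r\le j}U_{r,j}$ have the required properties.

*Step 3: the labels.* Choose $1=m_0<m_1<\cdots$ such that $m_j\ge2^j$ and $U_j$ depends only on the coordinates $k<m_{j+1}$. For $m_j\le k<m_{j+1}$, let $i_k(\theta)$ be the integer with binary digits $\theta_1\dots\theta_j$, read as 0 when $j=0$. Then $i_k(\theta)<2^j\le k$.

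If $\theta$ and $\theta'$ first differ in digit $r$, their labels coincide for $k<m_r$ and differ for all $k\ge m_r$. This gives (i). Now draw the tuples, then draw $s$ from $P_\theta$, and consider the point
$$z(\theta',s)=\Big(X_k^{i_k(\theta')},\,s|_{I_k}\Big)_{k\ge1}\in Z.$$
By independence and exchangeability, its distribution is $\gamma_{m_r}$. When $\theta=\theta'$, its distribution is $\alpha$.

*Step 4: the realization.* For each realization define the clopen sets
$$B_j=\{s:z(\theta',s)\in U_j\text{ for some }\theta'\},$$
and let $\pi_j=\max_\theta P_\theta(B_j)$. Only the first $j$ digits of $\theta$ and $\theta'$ matter here. A union bound over the $4^j$ pairs, with (7.2) and (7.3), gives $\mathbb E\pi_j\le\frac\delta2\,2^{-j}$ for $j\ge1$. Also $\mathbb E\pi_0=\alpha(U_0)\le\varepsilon+\delta/2$. So some realization in $G$ has
$$\sum_{j\ge 0}\pi_j\le\varepsilon+\delta.$$

Fix it. All the theories pass on $E=\Omega\setminus\bigcup_jB_j$, and $P_\theta(E)\ge1-\varepsilon-\delta$ for every $\theta$. If $\varepsilon=0$, a path on which some theory fails lies in infinitely many $B_j$. We then take $E=\Omega\setminus\limsup_jB_j$, which has probability one under every $P_\theta$ by the Borel–Cantelli lemma. ■

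Property (i) makes $\theta\mapsto P_\theta$ continuous. Mutual singularity will follow from a standard fact (see Shiryaev (1996), section VII.6).

**Lemma 2.** *If $P$ and $Q$ give positive probability to all finite histories, and $D_n(P,Q;s)\to\infty$ almost surely under $P$, then $P$ and $Q$ are mutually singular.*

**Proof.** Let $r_t$ be the affinity of the two forecasts for period $t$, so that $0<r_t\le1-(f_t^P-f_t^Q)^2/4$. Let $\lambda_n$ be the likelihood ratio of $Q$ to $P$ over the first $n$ periods. Under $P$, the process $\sqrt{\lambda_n}/\prod_{t\le n}r_t$ is a nonnegative martingale, so it has a finite limit. Its denominator tends to zero. Hence $\lambda_n\to0$ almost surely under $P$, which is singularity. ■

**Proof of Proposition 1.** Replacing $g(n)$ by $g(n)+\sqrt n$, we may assume that $g(n)\to\infty$.

*Step 1: the blocks.* For block $k$ put $L=2^k$ and $M=k2^k$, and choose $d_k$ with $2^{d_k}\ge(k+1)\sum_{\ell=0}^LM^\ell$. The block $I_k=\{t_k+1,\dots,t_{k+1}\}$, with $t_1=0$, begins with a *heading* of $d_k$ periods. The rest of it, the *body*, consists of a positive number of *rounds* of $L$ periods. Each period of the body has a *position* in $\{1,\dots,L\}$ within its round.

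Since $g(n)/n\to0$, we can choose the numbers of rounds successively so that, for $k\ge2$,
$$t_k\ge2\,(t_{k-1}+d_{k-1}+d_k+2^k),\qquad g(n)\le \frac{n}{32\cdot2^k}\ \text{ for all }n\ge t_k.\tag{7.4}$$

*Step 2: the tuples.* Fix $k$. Choose disjoint sets of headings
$$E_{i,\ell}\subseteq\{0,1\}^{d_k},\qquad|E_{i,\ell}|=M^\ell,\qquad0\le i\le k,\quad0\le\ell\le L,$$
uniformly among all such arrays. Independently, give each heading $z$ a *script* $y_z$, which lists an outcome for each period of the body. All entries of all scripts are independent fair coin tosses. For $1\le\ell\le L$ put
$$F_{i,\ell}=E_{i,\ell}\cup\bigcup_{j\ne i}E_{j,\ell-1}.$$
For each $i$, the sets $F_{i,1},\dots,F_{i,L}$ are disjoint. The share of $E_{i,\ell}$ in $F_{i,\ell}$ is $q=M/(M+k)\ge1-2^{-k}$.

Let $Y^{i,\ell}$ be the following distribution on $\{0,1\}^{I_k}$. The heading $z$ is uniform on $F_{i,\ell}$. In the body, the outcomes in positions $1,\dots,\ell$ are independent fair coin tosses, and the outcomes in positions above $\ell$ follow $y_z$. Put
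$$Y^i=\frac1L\sum_{\ell=1}^LY^{i,\ell},\qquad X_k^i=(1-\tau)Y^i+\tau\cdot(\text{uniform distribution}).$$
The constant $\tau\in(0,2^{-k}]$ is so small that the forecasts of $X^i_k$ and $Y^i$ differ by at most $1/8$ after each history of positive $Y^i$-probability. One $\tau$ serves for all realizations, since there are finitely many. The tuple is exchangeable, so independent choices for the different blocks give a design.

*Step 3: the design is concealed.* Let $\mathcal F$ record the sets $F_{0,1},\dots,F_{0,L}$ and, for each $z\in F_{0,\ell}$, the entries of $y_z$ in positions above $\ell$. Then $\mathcal F$ determines each $Y^{0,\ell}$, and hence $X^0_k$.

For $1\le\ell\le L-1$, let $W^\ell$ be $Y^{1,\ell}$ conditioned on the heading lying in $E_{1,\ell}$. Then $Y^1\ge\frac qL\sum_{\ell=1}^{L-1}W^\ell$ as measures. Given $\mathcal F$, the set $E_{1,\ell}$ is a uniformly random subset of $F_{0,\ell+1}$ of size $M^\ell$. Moreover, for $z\in F_{0,\ell+1}$, the entries of $y_z$ in position $\ell+1$ are still independent fair coin tosses, independent of that subset. Therefore
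$$\mathbb E[W^\ell\mid\mathcal F]=Y^{0,\ell+1}.$$
So both $\mathbb E[Y^1\mid\mathcal F]$ and $Y^0$ dominate the measure $\frac qL\sum_{\ell=2}^LY^{0,\ell}$, whose mass is $q(1-1/L)\ge1-2^{1-k}$. It follows that $\|\mathbb E[X_k^1\mid\mathcal F]-X_k^0\|\le2^{1-k}$. Averaging gives $\|\alpha_k-\beta_k\|\le2^{1-k}$, and by (7.1) the design is concealed.

Apply lemma 1, with $G$ the sure event. It remains to bound the disagreement.

*Step 4: the disagreement.* Call an outcome of block $k$ *regular for $j$* if its heading $z$ lies in $E_{j,\ell}$ for some $1\le\ell\le L-1$, and its body follows $y_z$ in positions above $\ell$. In every realization, such outcomes have $X^j_k$-probability at least
$$(1-\tau)\,q\,(1-1/L)\ge1-3\cdot2^{-k}.$$

Take an outcome that is regular for $j$, and let $i\ne j$. Then $z\in F_{j,\ell}\cap F_{i,\ell+1}$, and the outcome has positive probability under both $Y^j$ and $Y^i$. In position $\ell+1$ of each round, $Y^j$ forecasts 0 or 1, whereas $Y^i$ forecasts $1/2$. The forecasts of $X_k^j$ and $X_k^i$ therefore differ there by at least $1/4$. Each round adds at least $1/16$ to their disagreement.

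Let $\theta\ne\theta'$. By the Borel–Cantelli lemma, almost surely under $P_\theta$, the outcome of block $k$ is regular for $i_k(\theta)$ for all large $k$. (In particular, the headings reveal $\theta$, as claimed in section 3.) Also $i_k(\theta')\ne i_k(\theta)$ for all large $k$.

Let $n\in I_k$. By (7.4), the number of rounds of blocks $k-1$ and $k$ that are completed by period $n$ is at least
$$\frac{n-t_{k-1}-d_{k-1}-d_k-2^k}{2^k}\ge\frac n{2^{k+1}}.$$
So, almost surely under $P_\theta$, we have $D_n(P_\theta,P_{\theta'};s)\ge n/(32\cdot2^k)\ge g(n)$ for all large $n$. The same holds under $P_{\theta'}$. By lemma 2, the theories form a rival family. ■

**Proof of Proposition 2.** Choose $c>0$ and $n_1<n_2<\cdots$ with $g(n_k)\ge cn_k$. Let
$$b_P(s)=\limsup_{k\to\infty}\frac1{n_k}\sum_{t\le n_k}(s_t-f_t^P)^2,\qquad\bar b(P)=\min\{x:P(b_P\le x)=1\}.$$
The function $b_P(s)$ is jointly Borel with values in $[0,1]$. The function $\bar b$ is Borel, because $\bar b(P)\le x$ if and only if $P(b_P\le x)=1$. Hence $A_P=\{s:b_P(s)\le\bar b(P)\}$ defines a Borel test that accepts the truth with probability one.

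Let $P$ and $Q$ disagree at rate $g$, and name them so that $\bar b(P)\le\bar b(Q)$. We have
$$(s_t-f_t^P)^2=(s_t-f_t^Q)^2+(f_t^P-f_t^Q)^2+2(f_t^Q-f_t^P)(s_t-f_t^Q).$$
Under $Q$ the last terms are bounded martingale differences, so their averages tend to zero almost surely. Thus $b_P\ge b_Q+c$ almost surely under $Q$, and
$$Q(A_P)\le Q\big(b_Q\le\bar b(Q)-c\big)<1.\qquad■$$

The next two lower bounds share a construction. Fix $p\in(0,1/2)$, a block $I_k$, and numbers $a_t\in[0,1/2]$ for $t\in I_k$. Let $e_t\in[0,1/2]$ solve $2e_t(1-e_t)=a_t$. For each $t$, draw a common forecast uniformly from $\{p,1-p\}$. Each $i\in\{0,\dots,k\}$ switches to the other forecast with probability $e_t$. All these draws are independent. Let $X^i_k$ be the product distribution with the forecasts of $i$. We call this the *switching tuple*. It is exchangeable, and any two of its members differ in period $t$ with probability $a_t$, independently over $t$.

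Say that period $t$ is a *surprise* if $X_k^0$ gave its outcome probability $p$. The forecasts of $X^0_k$ are uniformly distributed and independent of the switches. So, under both $\alpha_k$ and $\beta_k$, the surprise indicators are independent of $X^0_k$ and of each other. Their means are
$$p\ \text{ under }\alpha_k,\qquad p+(1-2p)a_t\ \text{ under }\beta_k.\tag{7.5}$$
The pair formed by $X_k^0$ and the surprise indicators determines the outcomes. So we may compare $\alpha_k$ and $\beta_k$ through the distributions of these indicators.

The two upper bounds share an identity. If $P$ and $Q$ are independent, with forecasts $p_t$ and $q_t$, then
$$\mathbb E^Q\sigma_t^P+\mathbb E^P\sigma_t^Q=(1-2p_t)(q_t-p_t)+(1-2q_t)(p_t-q_t)=2(p_t-q_t)^2.\tag{7.6}$$
Also, under any theory $P$, the $\sigma_t^P$ are martingale differences with $|\sigma^P_t|\le1$. Their conditional variances are $(1-2f_t^P)^2f_t^P(1-f_t^P)\le1/16$.

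**Proof of Proposition 3.** (a) Let $I_k=\{2^{k-1},\dots,2^k-1\}$ and
$$N_k=k+\frac{g(2^{k+1})}{(1-2p)^2}.$$
Since $g$ is nondecreasing, the hypothesis gives $\sum_kN_k^2/2^k<\infty$. On $I_k$ use the switching tuple with $a_t=\min\{1/2,\,2N_k/|I_k|\}$. For large $k$ the minimum is the second term.

The affinity of two Bernoulli distributions with means $p$ and $p+x$ is at least $1-x^2/(p(1-p))$. By (7.5),
$$1-\rho(\alpha_k,\beta_k)\le\sum_{t\in I_k}\frac{a_t^2}{p(1-p)}\le\frac{4N_k^2}{p(1-p)\,|I_k|}.$$
This is summable, so the design is concealed.

For large $k$, the number of periods of $I_k$ in which two given members of the tuple differ is binomial with mean $2N_k$. By the Chernoff bound, it is below $N_k$ with probability at most $e^{-N_k/4}\le e^{-k/4}$. Let $G$ be the event that, for all large $k$, every two members differ in at least $N_k$ periods. Since $\sum_k(k+1)^2e^{-k/4}<\infty$, the event $G$ has probability one.

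Apply lemma 1. The resulting theories lie in $\Lambda_p$. If $\theta\ne\theta'$, $k$ is large and $n\in I_{k+1}$, then
$$D_n(P_\theta,P_{\theta'})\ge(1-2p)^2N_k\ge g(2^{k+1})\ge g(n).$$
Since $N_k\to\infty$, lemma 2 shows that the theories form a rival family.

(b) The sequence $g(n)/n$ is not square summable. So there are $u_n\ge0$ with $\sum u_n^2<\infty$ and $\sum u_ng(n)/n=\infty$. Put $w_t=\sum_{n\ge t}u_n/n$. The dual form of Hardy's inequality gives $\sum w_t^2\le4\sum u_n^2<\infty$ (Hardy, Littlewood and Pólya (1952), chapter IX).

Let the test accept $P$ on $s$ if and only if $\sum_tw_t\sigma_t^P(s)$ converges. It is Borel. It accepts the truth with probability one, because under $P$ the partial sums form a martingale bounded in $L^2$.

Let $P$ and $Q$ be independent. Under $Q$, the series $\sum_t w_t(\sigma_t^P-\mathbb E^Q\sigma_t^P)$ converges almost surely. So $Q(A_P)>0$ implies that $\sum_t w_t\mathbb E^Q\sigma^P_t$ converges. If also $P(A_Q)>0$, then (7.6) gives $\sum_t w_t(p_t-q_t)^2<\infty$. But
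$$\sum_tw_t(p_t-q_t)^2=\sum_n\frac{u_n}nD_n(P,Q),$$
which is infinite when $P$ and $Q$ disagree at rate $g$. ■

**Proof of Proposition 4.** (a) Let $p<1/2$ solve $p(1-p)=1/8$, so that $(1-2p)^2=1/2$. We define the blocks successively. Suppose that the blocks before $I_k$ occupy $t_k$ periods, and put $c=k/(k+1)$. The block depends on an integer $K$. All limits in steps 1 and 2 are as $K\to\infty$, with $k$ and $t_k$ fixed.

Let $I_k$ consist of consecutive segments $J_1,\dots,J_K$ of lengths $n_r=K(k+1)^r$. Draw $r$ uniformly from $\{1,\dots,K\}$. Then use the switching tuple with $a_t=0$ outside $J_r$ and
$$a_t=a(r):=c\sqrt{\frac{\log K}{2n_r}}\qquad\text{for }t\in J_r.$$
Note that $a(r)\to0$ uniformly in $r$. The resulting tuple is exchangeable, and $X_k^0$ is independent of $r$ and of the switches.

*Step 1: $\|\alpha_k-\beta_k\|\to0$.* We use the truncated second moment method from signal detection (see Ingster and Suslina (2003)). Let $\mu$ be the distribution of the surprise indicators under $\alpha_k$. Under $\beta_k$ their distribution is $\frac1K\sum_r\mu_r$, where $\mu_r$ raises the means on $J_r$ from $p$ to $p+x_r$, with
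$$x_r^2=\frac{a(r)^2}2=\frac{c^2\log K}{4n_r}.$$
The likelihood ratios $\lambda_r=d\mu_r/d\mu$ depend on disjoint segments. Under $\mu$ they are independent and have mean one.

Under $\mu_r$, the variable $\log\lambda_r$ is a sum of $n_r$ independent terms. By Taylor expansion, each term has mean
$$(1+o(1))\frac{x_r^2}{2p(1-p)}=(4+o(1))\,x_r^2$$
and variance $O(x_r^2)$, uniformly in $r$. So $\log\lambda_r$ has mean $(c^2+o(1))\log K$ and variance $O(\log K)$. Since $c^2<c$, Chebyshev's inequality gives
$$\kappa:=\max_r\mu_r(\lambda_r>K^c)\to0.$$

Let $\lambda'_r=\lambda_r1_{\{\lambda_r\le K^c\}}$. Under $\mu$, the nonnegative variable $\lambda_r-\lambda_r'$ has mean at most $\kappa$, and $\lambda'_r$ has variance at most $K^c$. Therefore
$$2\|\alpha_k-\beta_k\|=\mathbb E^\mu\Big|\frac1K\sum_r\lambda_r-1\Big|\le2\kappa+K^{(c-1)/2}\to0.$$

*Step 2: the disagreement.* Given $r$, the number of periods of $J_r$ in which two given members differ is binomial with mean $n_ra(r)$. This mean tends to infinity uniformly in $r$. By Chebyshev's inequality, with probability tending to one, every two members differ in at least $c\,n_ra(r)$ periods of $J_r$. Call this event $G_k$. Each such period contributes $(1-2p)^2=1/2$, so on $G_k$ the segment contributes at least
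$$\frac c2\,n_ra(r)=\frac{c^2}4\sqrt{2n_r\log K}$$
to the disagreement of every two members.

Let $n$ be the last period of $J_r$. Then $n\le t_k+n_r/c$, and $\log\log n\le\log K+O(1)$ uniformly in $r$. So, for large $K$ and all $r$,
$$n\le n_r/c^2,\qquad\log\log n\le(\log K)/c^2.\tag{7.7}$$
The contribution of the segment is then at least $c^4\varphi(n)/4$.

*Step 3.* Fix $K$ so large that $a(r)\le1/2$ for all $r$, (7.7) holds, $\|\alpha_k-\beta_k\|\le2^{-k}$, and $G_k$ has probability at least $1-2^{-k}$. Doing this for each $k$ in turn gives a concealed design. Let $G$ be the event that $G_k$ holds for all large $k$. It has probability one.

Apply lemma 1. If $\theta\ne\theta'$, then each block $I_k$ with $k$ large contains a period $n$ with
$$D_n(P_\theta,P_{\theta'})\ge\Big(\frac k{k+1}\Big)^4\,\frac{\varphi(n)}4.$$
So $\limsup_n D_n/\varphi(n)\ge1/4$. In particular $D_n\to\infty$, and by lemma 2 the theories form a rival family.

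(b) The Brier test is clearly Borel. Let $S_n^P=\sum_{t\le n}\sigma_t^P$. Under $P$ this is a martingale with increments bounded by 1 and conditional variances at most $1/16$. Freedman's (1975) inequality gives, for $x>0$,
$$P\Big(\max_{m\le n}S_m^P\ge x\Big)\le\exp\Big(-\frac{x^2}{2(x+n/16)}\Big).$$
Fix $h>1$, and take $n=\lceil h^j\rceil$ and $x=h\varphi(n)/4$. The bound is $j^{-h^2+o(1)}$, which is summable in $j$. So $\limsup_n S_n^P/\varphi(n)\le h^{3/2}/4$ almost surely. Letting $h\downarrow1$ shows that $P(A_P)=1$.

Now let $P$ and $Q$ be independent, with $\limsup_n D_n/\varphi(n)>1/4$. By (7.6),
$$\mathbb E^QS_n^P+\mathbb E^PS_n^Q=2D_n.$$
After exchanging $P$ and $Q$ if necessary, there are $c>0$ and infinitely many $n$ with $\mathbb E^QS_n^P\ge(1/4+c)\varphi(n)$. Under $Q$ the variance of $S_n^P$ is at most $n$. Hence $(S_n^P-\mathbb E^QS_n^P)/\varphi(n)\to0$ in probability, and almost surely along a subsequence of those $n$. So $\limsup_n S_n^P/\varphi(n)\ge1/4+c$ almost surely under $Q$. That is, $Q(A_P)=0$. ■

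**Proof of Proposition 5.** Assume the continuum hypothesis. Well-order $\Delta(\Omega)$ so that each theory has countably many predecessors. For each $P$, and each predecessor $Q$ singular to $P$, choose a Borel set of $P$-probability one and $Q$-probability zero. Let $A_P$ be the intersection of these sets, or $\Omega$ if there are none. Then $A_P$ is Borel and $P(A_P)=1$. Of two mutually singular theories, the later one fails almost surely when the earlier one is true. So the test arbitrates.

Now assume that $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$, and let $T$ be any test that accepts the truth with probability one. For $i\in\{0,1\}$, let $\Omega_i$ be the set of paths that begin with $i$, and let $\nu_i$ be the fair coin conditioned on $\Omega_i$. Write $\delta_x$ for the point mass at $x$.

Choose $C\subseteq\Omega_1$ of cardinality $\mathrm{non}(\mathcal N)$ that is not $\nu_1$-null. For $x\in C$ let $P_x=(\nu_0+\delta_x)/2$. Each set $\Omega_0\setminus A_{P_x}$ is $\nu_0$-null, and there are fewer than $\mathrm{cov}(\mathcal N)$ of them. So some $y\in\Omega_0$ lies in $A_{P_x}$ for every $x\in C$.

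Let $Q=(\nu_1+\delta_y)/2$. Since $\nu_1(A_Q)=1$, there is an $x\in C\cap A_Q$. The set $(\Omega_0\setminus\{y\})\cup\{x\}$ has probability one under $P_x$ and zero under $Q$, so these theories are mutually singular. Yet $P_x(A_Q)\ge1/2$ and $Q(A_{P_x})\ge1/2$. So $T$ does not arbitrate. ■

## References

[1] Al-Najjar, N. and J. Weinstein (2008), "Comparative Testing of Experts," *Econometrica* **76**, 541–559.

[2] Bartoszyński, T. and H. Judah (1995), *Set Theory: On the Structure of the Real Line*, A K Peters.

[3] Brier, G. (1950), "Verification of Forecasts Expressed in Terms of Probability," *Monthly Weather Review* **78**, 1–3.

[4] Dawid, A. P. (1985), "Calibration-Based Empirical Probability," *Annals of Statistics* **13**, 1251–1274.

[5] Dekel, E. and Y. Feinberg (2006), "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies* **73**, 893–906.

[6] Feinberg, Y. and C. Stewart (2008), "Testing Multiple Forecasters," *Econometrica* **76**, 561–582.

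[7] Foster, D. and R. Vohra (1998), "Asymptotic Calibration," *Biometrika* **85**, 379–390.

[8] Freedman, D. (1975), "On Tail Probabilities for Martingales," *Annals of Probability* **3**, 100–118.

[9] Freiling, C. (1986), "Axioms of Symmetry: Throwing Darts at the Real Number Line," *Journal of Symbolic Logic* **51**, 190–200.

[10] Hardy, G. H., J. E. Littlewood and G. Pólya (1952), *Inequalities*, second edition, Cambridge University Press.

[11] Ingster, Yu. and I. Suslina (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

[12] Kakutani, S. (1948), "On Equivalence of Infinite Product Measures," *Annals of Mathematics* **49**, 214–224.

[13] Kavaler, I. and R. Smorodinsky (2019), "On Comparison of Experts," *Games and Economic Behavior* **118**, 94–109.

[14] Mauldin, R. D., D. Preiss and H. von Weizsäcker (1983), "Orthogonal Transition Kernels," *Annals of Probability* **11**, 970–988.

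[15] Mycielski, J. (1967), "Algebraic Independence and Measure," *Fundamenta Mathematicae* **61**, 165–169.

[16] Olszewski, W. and A. Sandroni (2006), "Strategic Manipulation of Empirical Tests," working paper, version of May 10.

[17] Olszewski, W. and A. Sandroni (2008), "Manipulability of Future-Independent Tests," *Econometrica* **76**, 1437–1466.

[18] Olszewski, W. and A. Sandroni (2009), "A Nonmanipulable Test," *Annals of Statistics* **37**, 1013–1039.

[19] Pomatto, L. (2021), "Testable Forecasts," *Theoretical Economics* **16**, 129–160.

[20] Rubinstein, A. (1989), "The Electronic Mail Game: Strategic Behavior Under 'Almost Common Knowledge'," *American Economic Review* **79**, 385–391.

[21] Sandroni, A. (2003), "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory* **32**, 151–159.

[22] Shiryaev, A. (1996), *Probability*, second edition, Springer.

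[23] Shmaya, E. (2008), "Many Inspections Are Manipulable," *Theoretical Economics* **3**, 367–382.

[24] Stewart, C. (2011), "Nonmanipulable Bayesian Testing," *Journal of Economic Theory* **146**, 2029–2041.

[25] Vovk, V. (2007), "Merging of Opinions in Game-Theoretic Probability," arXiv:0705.0372.
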